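# The exact worst-case cost of trapezoidal coding for location-free scale estimates of fuzzy data with a common shape

Claude

*Autonomous unpublished manuscript*

***Abstract*—Location-free robust scale estimates for fuzzy data are particularly easy to compute for trapezoids. Case studies and simulations suggest that little is lost by assuming this shape. This paper determines how much is lost in the worst case.**

**We consider data with a common shape on a bounded rating scale, and the 1-norm versions of the estimates $S_n$, $Q_n$ and $T_n$. A recoding replaces each datum by a trapezoid, and its loss is the factor by which the ratio of recoded to original estimate can vary between samples. Keeping cores and supports can have arbitrarily large loss. However, every shape admits a recoding with loss at most $5/4$. This constant cannot be improved, for any of the three estimates or any sample size $n\ge2$, even by discontinuous recodings. If any other shape may take the place of trapezoids, the infimum of the worst-case loss is $\sqrt{3/2}$. Trapezoids are therefore within 2.1% of the optimum.**

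***Index Terms*—Banach–Mazur distance, distance between fuzzy data, robust scale estimate, shape of fuzzy data, trapezoidal fuzzy numbers**

## I. Introduction

Imprecise ratings are often recorded by giving a core and a support on a bounded scale. To obtain a fuzzy number, one must also choose the arms joining them, and straight arms are the usual choice.

To measure the spread of such data, De la Rosa de Sáa *et al.* [1] extended the estimates $S_n$, $Q_n$ and $T_n$ of Rousseeuw and Croux [2], [3]. They found their breakdown points, gave closed formulas for trapezoids, and argued that the trapezoidal assumption costs little generality. The evidence was obtained by changing the arms of all the data while keeping cores and supports. Similar studies exist for means (Lubiano *et al.* [4]), the Fréchet variance (De la Rosa de Sáa *et al.* [5]) and location-based scale estimates (Lubiano *et al.* [6]). Trapezoidal approximation of a single fuzzy number has also been studied (see Grzegorzewski and Mrówka [7]), but a small error in each datum does not control the relative error of a scale estimate.

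Two questions are left open by this work:

- how faithfully trapezoids can reproduce the estimates on all samples, if they are assigned in the best possible way;
- whether some other shape would serve appreciably better.

This paper answers both for data with a common shape on a bounded scale. The best factor that trapezoids can guarantee is exactly $5/4$, and no shape can guarantee less than $\sqrt{3/2}\approx1.225$.

The reason is geometric. For a straight arm, the unit ball of the 1-norm distance is a *stadium*, that is, a square with two half-discs attached. We show that the largest Banach–Mazur distance from the stadium to a planar norm is $5/4$.

The closest earlier result is due to Stromquist [8], who constructed a body with two flat sides lying within $\sqrt{3/2}$ of every planar norm. The idea of such a central body is his. Our planar upper bound is proved directly, but it can also be obtained by comparing his body with the stadium (Remark IV.1). To our knowledge, the value for the stadium has not been recorded. The lower bounds need further arguments, because a recoding may mix the two arms and need not be linear or continuous.

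Section II collects the preliminary tools. Section III defines the loss, illustrates it, and expresses its least value geometrically. Section IV states the sharp bounds, and Section V gives some concluding remarks. The proofs are in the Appendix.

## II. Preliminary tools

### A. Fuzzy numbers with a common shape

**Definition II.1.** An ***arm*** is a nonincreasing, left-continuous function $\ell:[0,1]\to[0,1]$ with $\ell(0)=\ell(0+)=1$ and $\ell(1)=0$. A ***shape*** is a pair of arms $\sigma=(\ell,r)$. For $a\le b\le c\le d$, the fuzzy number $\widetilde U=\sigma(a,b,c,d)$ has levels
$$\widetilde U_\alpha=[\,b-(b-a)\ell(\alpha),\ c+(d-c)r(\alpha)\,].$$

These are the bounded $LR$ fuzzy numbers, written levelwise. The trapezoidal shape $\mathrm{Tra}$ has $\ell(\alpha)=r(\alpha)=1-\alpha$.

Let $\mathcal F_\sigma$ be the set of fuzzy numbers of shape $\sigma$. Fix a nondegenerate compact interval $J$, the rating scale, and let $\mathcal F_\sigma(J)$ consist of those with $a,d\in J$.

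The 1-norm distance of Diamond and Kloeden [9] is
$$\rho_1(\widetilde U,\widetilde V)=\frac12\int_0^1\big(|\inf\widetilde U_\alpha-\inf\widetilde V_\alpha|+|\sup\widetilde U_\alpha-\sup\widetilde V_\alpha|\big)\,d\alpha .$$
We identify $\sigma(a,b,c,d)$ with its parameter vector $z=(b,a-b,c,d-c)$. On $\mathcal F_\sigma$, the distance $\rho_1$ is then induced by the norm
$$\|z\|_\sigma=\tfrac12N_\ell(z_1,z_2)+\tfrac12N_r(z_3,z_4),\qquad N_f(u,v)=\int_0^1|u+vf(\alpha)|\,d\alpha. \tag{1}$$

### B. Location-free scale estimates

Let $n\ge2$, $h=\lfloor n/2\rfloor+1$ and $\widetilde{\mathbf x}=(\widetilde x_1,\dots,\widetilde x_n)$. Let $H_i$ be the $h$-th smallest of the distances $\rho_1(\widetilde x_i,\widetilde x_j)$, $j=1,\dots,n$.

**Definition II.2** ([1]).

- $S_n$ is the $\lfloor(n+1)/2\rfloor$-th smallest of the $H_i$.
- $Q_n$ is the $\binom h2$-th smallest of the distances $\rho_1(\widetilde x_i,\widetilde x_j)$ with $i<j$.
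- $T_n$ is the mean of the $h$ smallest $H_i$.

All three are continuous, nondecreasing and positively homogeneous functions of the pairwise distances. They are positive on samples without ties.

### C. The Banach–Mazur distance

All convex bodies below are symmetric about the origin. The ***Banach–Mazur distance*** $d(K,K')$ is the least $D$ such that $K\subseteq AK'\subseteq DK$ for some invertible linear map $A$. The distance between two norms is that between their unit balls. It satisfies the multiplicative triangle inequality and is unchanged on passing to dual norms.

We use three known results.

- **(F1)** The distance between a square and a regular hexagon is $3/2$ (Asplund [10]; see Lassak [11] for a proof).
- **(F2)** The body $M_0=\{|y|\le1,\ x^2+y^2\le2,\ x^2/2+y^2\le4/3\}$ is within distance $\sqrt{3/2}$ of every planar body (Stromquist [8]; see also [12, Theorem 4]).
- **(F3)** Let $B$ be the unit disc, and suppose that $\eta B\subseteq K\subseteq B$ with $1/\eta=d(K,B)$. Then for every quadratic form $q$ there are unit vectors $y,z$ such that $y\in\partial K$, $\eta z\in\partial K$ and $q(y)\ge q(z)$. This is Ader's condition, in the form given by Grundbacher and Kobos [13, Theorem 1.2].

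The use of the position in (F3) for planar bodies goes back to Behrend [14].

## III. Recodings of fuzzy data and their loss

### A. The loss of a recoding

**Definition III.1.** A ***recoding*** of shape $\sigma$ into shape $\sigma'$ is any map $\Phi:\mathcal F_\sigma(J)\to\mathcal F_{\sigma'}$, applied to samples datum by datum. For $\tau\in\{S_n,Q_n,T_n\}$, its ***loss*** is
$$\sup_{\widetilde{\mathbf x}}\frac{\tau(\Phi\widetilde{\mathbf x})}{\tau(\widetilde{\mathbf x})}\Big/\inf_{\widetilde{\mathbf x}}\frac{\tau(\Phi\widetilde{\mathbf x})}{\tau(\widetilde{\mathbf x})},$$
where $\widetilde{\mathbf x}$ ranges over the samples of size $n$ from $\mathcal F_\sigma(J)$ without ties. The loss is infinite if the infimum is zero.

A change of units is thus free. The loss is the worst factor by which the recoding can misreport the ratio of the scales of two datasets. Ties are excluded, as in the breakdown theorems of [1], which only strengthens the lower bounds.

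### B. Illustrative example: keeping the core and the support

For $0\le\varepsilon<1/2$, let $\Phi_\varepsilon$ send $\sigma(a,b,c,d)$ to
$$\mathrm{Tra}\big(a+\varepsilon(b-a),\ b-\varepsilon(b-a),\ c+\varepsilon(d-c),\ d-\varepsilon(d-c)\big).$$
The comparisons in [1] concern $\Phi_0$. Put $f_\varepsilon(\alpha)=\varepsilon+(1-2\varepsilon)(1-\alpha)$.

**Proposition III.1.** *Let $\sigma=(\ell,\ell)$, and let $m$ and $M$ be the minimum and maximum of $N_\ell(-s,1)/N_{f_\varepsilon}(-s,1)$ over $s\in[0,1]$. For $\tau\in\{S_n,Q_n,T_n\}$ and every sample from $\mathcal F_\sigma(J)$,*
$$m\,\tau(\Phi_\varepsilon\widetilde{\mathbf x})\le\tau(\widetilde{\mathbf x})\le M\,\tau(\Phi_\varepsilon\widetilde{\mathbf x}).$$
*The loss of $\Phi_\varepsilon$ is exactly $M/m$.*

For the power arms $\ell(\alpha)=(1-\alpha)^\lambda$, the values $s=0$ and $s=1$ show that $\Phi_0$ has loss at least $\lambda$. Keeping cores and supports therefore gives no guarantee valid for all shapes.

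Now consider the usual piecewise quadratic $\Pi$-curves. Here $\ell(\alpha)$ has the symmetric triangular law on $[0,1]$ when $\alpha$ is uniform. With $w=|2s-1|$,
$$2N_\ell(-s,1)=w+\tfrac13(1-w)^3,\qquad 2N_{f_0}(-s,1)=\tfrac12(1+w^2).$$
The ratio is $\frac23(1+3w^2-w^3)/(1+w^2)$, whose range is $[2/3,1]$. Hence the three estimates are never larger for $\Pi$-curves than for the corresponding trapezoids, in agreement with Tables III and IV of [1]. The loss is $3/2$, far more than those tables suggest.

A small change of recoding removes most of this loss. The quantity $2N_{f_{1/6}}(-s,1)$ equals $\frac13+\frac34w^2$ for $w\le2/3$, and $w$ otherwise, so it is at least $1/3$. The excess of $2N_\ell(-s,1)$ over it is $w^2/4-w^3/3$ in the first range and $(1-w)^3/3$ in the second. This excess lies in $[0,1/48]$, so $\Phi_{1/6}$ has loss at most $17/16$.

### C. The least loss is a Banach–Mazur distance

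**Proposition III.2.** *For any shapes $\sigma,\sigma'$, any $n\ge2$ and any $\tau\in\{S_n,Q_n,T_n\}$, the least loss of a recoding of $\sigma$ into $\sigma'$ is*
$$\Lambda(\sigma,\sigma'):=d(\|\cdot\|_\sigma,\|\cdot\|_{\sigma'}).$$
*It is attained by a recoding $\Phi$ that is affine in the parameters and does not depend on $n$ or $\tau$. This recoding satisfies*
$$\tau(\widetilde{\mathbf x})\le\tau(\Phi\widetilde{\mathbf x})\le\Lambda(\sigma,\sigma')\,\tau(\widetilde{\mathbf x})$$
*on all samples from $\mathcal F_\sigma(J)$, with or without ties.*

## IV. Formal analysis of the worst-case loss

Let $\sigma_2$ be the shape whose arms equal $1$ on $[0,1/2]$ and $0$ elsewhere. Its fuzzy numbers have membership $1$ on the core and $1/2$ on the rest of the support.

**Theorem IV.1.** *For every $n\ge2$ and each of $S_n,Q_n,T_n$, every recoding of $\mathcal F_{\sigma_2}(J)$ into trapezoids has loss at least $5/4$. For the continuous shapes with both arms $(1-\alpha)^\lambda$, the least loss tends to $5/4$ as $\lambda\to\infty$.*

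No shape is worse than $\sigma_2$.

**Theorem IV.2.** *For every shape $\sigma$, there is a recoding $\Phi$ of $\mathcal F_\sigma(J)$ into trapezoids, affine in the parameters, such that*
$$\tau(\widetilde{\mathbf x})\le\tau(\Phi\widetilde{\mathbf x})\le\tfrac54\,\tau(\widetilde{\mathbf x})$$
*for all $n\ge2$, all $\tau\in\{S_n,Q_n,T_n\}$ and all samples from $\mathcal F_\sigma(J)$. Therefore,*
$$\max_\sigma\Lambda(\sigma,\mathrm{Tra})=\frac54 .$$

The last theorem shows how little can be gained by abandoning trapezoids.

**Theorem IV.3.** *With $\sigma$ and $\sigma'$ ranging over all shapes,*
$$\inf_{\sigma'}\ \sup_\sigma\ \Lambda(\sigma,\sigma')=\sqrt{3/2}.$$

**Remark IV.1.** Let $M_1$ be Stromquist's body $M_0$ stretched horizontally by $\sqrt2$, and let $Z$ be the stadium (3) below. Comparing boundary arcs gives $Z\subseteq M_1\subseteq\frac54\sqrt{2/3}\,Z$, with outer contact at $\sqrt{2/3}\,(2,1)$. So (F2) gives a second route to Lemma A.1, the planar bound behind Theorem IV.2. The proof in the Appendix does not use (F2), and gives the linear map explicitly from the position in (F3).

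**Remark IV.2.** The loss is a feature of the 1-norm distance. On every $\mathcal F_\sigma$, the 2-norm distance comes from a Euclidean norm on $\mathbb R^4$, and all such norms are linearly isometric. Some affine recoding into trapezoids therefore preserves the Fréchet-type standard deviation exactly.

**Remark IV.3.** The assumption of a common shape cannot simply be dropped. Suppose that each datum may have as its left arm any convex combination of two fixed distinct arms. The data then have five linear parameters. By the proof of Proposition III.2, a trapezoidal recoding with finite loss would yield an injective linear map from $\mathbb R^5$ into $\mathbb R^4$. Hence every such recoding has infinite loss.

## V. Concluding remarks

For data with a common shape on a bounded scale, the empirical case for trapezoids made in [1] has an exact counterpart for $S_n$, $Q_n$ and $T_n$:

- Keeping cores and supports has loss $3/2$ for $\Pi$-curves, and unbounded loss over all shapes.
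- Suitably chosen trapezoids always achieve loss at most $5/4$, and no smaller constant is possible.
- No other shape can guarantee less than $\sqrt{3/2}$.

These are worst-case statements, and particular datasets may behave much better. The optimal trapezoids reproduce the distances between the data and need not resemble the data themselves.

Among the directions that remain open, one can mention:

- the sharp constant for recodings that also commute with crisp translations;
- the corresponding problem for the Median Distance Deviation, which involves a fuzzy median.

## Appendix: Proofs

### A. Proof of Proposition III.1

Distances between recoded data are given by (1), in the original parameters, with $f_\varepsilon$ in place of both arms.

Up to a scalar factor, every $(u,v)$ is either $(-s,1)$ with $s\in[0,1]$, or a nonnegative combination of $(0,1)$ and $(1,-1)$. Both $N_\ell$ and $N_{f_\varepsilon}$ are linear on the cone of such combinations. Hence $mN_{f_\varepsilon}\le N_\ell\le MN_{f_\varepsilon}$, and the inequalities follow from monotonicity and homogeneity of $\tau$.

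Each bound is attained by distinct data on a line of direction $(-s,1,0,0)$, for the extremal $s$. ∎

### B. Proof of Proposition III.2

Take a linear map $A$ with $\|z\|_\sigma\le\|Az\|_{\sigma'}\le\Lambda(\sigma,\sigma')\|z\|_\sigma$. The set $A\mathcal F_\sigma(J)$ is bounded, and
$$\mathcal F_{\sigma'}=\{z:\ z_2\le0,\ z_1\le z_3,\ z_4\ge0\}$$
is a cone with nonempty interior. So $\Phi z=Az+z_0$ is a recoding for a suitable $z_0$. It satisfies the stated inequalities, by monotonicity and homogeneity of $\tau$.

Conversely, let $\Phi$ have finite loss $D$. After rescaling it, we have $\tau(\widetilde{\mathbf x})\le\tau(\Phi\widetilde{\mathbf x})\le D\tau(\widetilde{\mathbf x})$ on samples without ties. Write $\operatorname{sep}$ for the smallest distance between two entries of a tuple.

*Step 1. There is a partition $n=n_1+\dots+n_j$, with $j\ge2$, such that any sample consisting of $n_i$ copies of $\widetilde U_i$, $i=1,\dots,j$, has $\tau=\operatorname{sep}(\widetilde U_1,\dots,\widetilde U_j)$.*

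For $S_n$ and $T_n$, take a partition with the fewest parts subject to $n_i<h$ for all $i$. Then $j\ge2$, and any two parts sum to at least $h$. Each copy of $\widetilde U_i$ therefore has high median distance $\min_{k\ne i}\rho_1(\widetilde U_i,\widetilde U_k)$. At least $h$ of these $n$ values equal $\operatorname{sep}$, and none is smaller.

For $Q_n$, take a partition with the fewest parts subject to $\sum_i\binom{n_i}2<\binom h2$. Again $j\ge2$. Merging any two parts $k\ne k'$ violates the constraint, so
$$\sum_i\binom{n_i}2+n_kn_{k'}\ge\binom h2.$$
Thus the $\binom h2$-th smallest distance is $\operatorname{sep}$.

*Step 2. Passing to samples with ties.*

Let $\Omega\subseteq\mathbb R^4$ be the interior of $\mathcal F_\sigma(J)$. The graph of $\Phi|_\Omega$ is a subset of $\mathbb R^8$, so it has at most countably many isolated points. Remove the corresponding points from $\Omega$ to obtain a dense subset $\Omega'$.

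Every sample from $\Omega'$ is a limit of samples without ties whose recodings converge to its recoding. By continuity of $\tau$ and Step 1,
$$\operatorname{sep}(\mathbf z)\le\operatorname{sep}(\Phi\mathbf z)\le D\operatorname{sep}(\mathbf z)\qquad\text{for all }\mathbf z\in(\Omega')^j. \tag{2}$$

*Step 3. Recovering small distances.*

Fix $j$ distinct points of $\Omega'$, and $\delta>0$ such that their mutual distances exceed $2\delta$. Let $z,z'\in\Omega'$. Each is within $\delta$ of at most one of the fixed points. So we can complete $z,z'$ to a $j$-tuple in which all other pairs are at distance greater than $\delta$. By (2),
$$\|\Phi z-\Phi z'\|_{\sigma'}\ge\min\{\|z-z'\|_\sigma,\delta\}\qquad\text{for all }z,z'\in\Omega'.$$

Suppose that $\|z-z'\|_\sigma<\delta/D$. By (2), some pair in the tuple has images at distance at most $D\|z-z'\|_\sigma<\delta$. By the last display, this pair can only be $z,z'$. Hence
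$$\|z-z'\|_\sigma\le\|\Phi z-\Phi z'\|_{\sigma'}\le D\|z-z'\|_\sigma .$$

*Step 4. Linearization.*

We finish with the classical differentiation argument (see [15]). On a small ball in $\Omega$, the map $\Phi|_{\Omega'}$ extends continuously to a map satisfying the same two inequalities. By Rademacher's theorem, the extension is differentiable at some point. Its derivative $A$ satisfies $\|z\|_\sigma\le\|Az\|_{\sigma'}\le D\|z\|_\sigma$ for all $z$. Therefore $D\ge\Lambda(\sigma,\sigma')$. ∎

### C. Proof of Theorem IV.2

For a straight arm, substitute $x=v/2$ and $y=u+v/2$ in (1). The norm becomes
$$\frac12\int_{-1}^1|y+xs|\,ds=\begin{cases}|y|,&|x|\le|y|,\\ (x^2+y^2)/(2|x|),&|x|>|y|.\end{cases}$$
Its unit ball is the stadium
$$Z=\{(x,y):(|x|-1)_+^2+y^2\le1\}. \tag{3}$$
By (1) and Proposition III.2, it suffices to apply the following lemma to each arm separately.

**Lemma A.1.** *Every planar body $K$ satisfies $d(K,Z)\le5/4$.*

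*Proof.* Put $K$ in the position of (F3). Write $\eta=\cos\gamma$, $R=5\eta/4$ and $e(\psi)=(\cos\psi,\sin\psi)$. Let $Z_{u,v}$ be the image of $Z$ under $(x,y)\mapsto(ux,vy)$. We find $u,v>0$ such that
$$K\subseteq Z_{u,v}\subseteq\tfrac54K.$$

With $t=|\cos\psi|$, the support function of $Z_{u,v}$ at $e(\psi)$ is $ut+\sqrt{u^2t^2+v^2(1-t^2)}$. It is at most $R$ whenever
$$v^2(1-t^2)+2Rut\le R^2. \tag{4}$$
Note also that $\eta e(\nu)\in\partial K$ implies $|\langle z,e(\nu)\rangle|\le\eta$ for all $z\in K$, because a line supporting $K$ at that point also supports $\eta B$.

***Case 1: $\gamma\le30^\circ$.*** Rotate $K$ so that $|y|\le\eta$ on it, and take $u=1/2$, $v=\eta$. Points of $K$ with $|x|\le1/2$ lie in $Z_{u,v}$. The others do too, since $\eta^2\ge3/4$ gives
$$(2|x|-1)^2+\frac{y^2}{\eta^2}\le(2|x|-1)^2+\tfrac43(1-x^2)=1+\tfrac43(2|x|-1)(|x|-1)\le1 .$$
The left side of (4) is at most $\eta^2+25/64\le R^2$. Hence $Z_{u,v}\subseteq RB\subseteq\frac54K$.

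***Case 2: $\gamma>30^\circ$.*** Call a direction $\psi$, taken modulo $180^\circ$, *outer* if $e(\psi)\in\partial K$, and *inner* if $\eta e(\psi)\in\partial K$. The two sets of directions are nonempty, compact and disjoint.

Suppose all inner directions lay in one component of the complement of the outer ones. Then a product of two linear forms would be positive on the inner directions and negative on the outer ones, contradicting (F3). So two outer directions separate two inner ones.

After an orthogonal map, we may assume that $\pm\theta$ are outer, with $45^\circ\le\theta<90^\circ$, and that $\nu_1\in(-\theta,\theta)$ and $\nu_2\in(\theta,180^\circ-\theta)$ are inner.

The four lines $\langle z,e(\nu_i)\rangle=\pm\eta$ cut from the unit circle open arcs of half-length $\gamma$ centred at $\pm e(\nu_i)$. These arcs avoid the points $\pm e(\pm\theta)\in K$. They are therefore disjoint, and
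$$|\nu_1|\le\theta-\gamma,\qquad|\nu_2-90^\circ|\le90^\circ-\theta-\gamma.$$
In particular, $\theta\le90^\circ-\gamma$ and $\gamma\le45^\circ$.

The body $K$ lies in the convex hull of what remains of the circle. Every remaining point has the form $(\pm\cos\psi,\pm\sin\psi)$ with
$$0<2\gamma-\theta\le\psi\le180^\circ-\theta-2\gamma\le135^\circ-2\gamma<90^\circ. \tag{5}$$

Set
$$\omega=\cos(2\gamma-\theta),\qquad\Delta=5\eta^2-1+\omega^2,\qquad u=\frac{5\eta^2\omega}{2\Delta},\qquad v=\frac{5\eta^2}{2\sqrt\Delta}.$$
Since $0<\Delta\le5\eta^2$, we have $u\ge\omega/2$ and $v^2\ge5\eta^2/4$.

*The inclusion $Z_{u,v}\subseteq\frac54K$.* For these $u$ and $v$, condition (4) is equivalent to
$$|2\eta t-\omega|\ge\sin\gamma.$$
If $0\le\psi\le\theta-\gamma$, then
$$2\eta t-\omega\ge2\cos\gamma\cos(\theta-\gamma)-\cos(2\gamma-\theta)=\cos\theta\ge\sin\gamma.$$
If $\theta+\gamma\le\psi\le90^\circ$, then
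$$\omega-2\eta t\ge2\sin2\gamma\sin\theta-\cos\theta\ge\frac{2\sin2\gamma-1}{\sqrt2}\ge\sin\gamma.$$
The last inequality holds because $2\sin2\gamma-1-\sqrt2\sin\gamma$ is concave on $[30^\circ,45^\circ]$ and nonnegative at both ends.

In these two ranges, the support function of $Z_{u,v}$ is thus at most $5\eta/4$, while that of $K$ is at least $\eta$. At $z=e(\theta\pm\gamma)$, the bound $5\eta/4$ equals $\frac54\langle z,e(\theta)\rangle$. By sublinearity, the bound $\frac54\langle z,e(\theta)\rangle$ extends to the directions in between, and this suffices because $e(\theta)\in K$. The other quadrants are identical, since $K$ contains all four points $\pm e(\pm\theta)$.

*The inclusion $K\subseteq Z_{u,v}$.* It suffices to show that $e(\psi)\in Z_{u,v}$ for $\psi$ as in (5). Here $t=\cos\psi\le\omega$, and expansion gives
$$u^2\Delta\left[\frac{(t-u)^2}{u^2}+\frac{1-t^2}{v^2}-1\right]=(t-\omega)\big((5\eta^2-1)t-\omega\big).$$
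So $e(\psi)\in Z_{u,v}$ whenever $t\ge t_0:=\omega/(5\eta^2-1)$.

Suppose first that $5\eta^2<3$. Then $\cos2\gamma<1/5$, and by (5),
$$t\ge\frac{\sin2\gamma-\cos2\gamma}{\sqrt2}>\frac{\sqrt{24}-1}{5\sqrt2}>\frac7{10\sqrt2}.$$
On the other hand, $\omega\le\cos(3\gamma-90^\circ)=(4\eta^2-1)\sin\gamma$, so
$$t_0\le\frac{4\eta^2-1}{5\eta^2-1}\,\sin\gamma\le\frac7{10\sqrt2}.$$
Hence $t\ge t_0$, as required.

Suppose now that $5\eta^2\ge3$ and $t<t_0$. Then $t<\omega/2\le u$, so we only need $\sin^2\psi\le v^2$. Put $\xi=\cos2\gamma\ge0$. The Cauchy–Schwarz inequality gives $15\sin2\gamma\le17-8\xi$. Since $64\xi^2-61\xi+15>0$ for all $\xi$,
$$4\sin4\gamma\le\frac{8\xi(17-8\xi)}{15}\le1+5\xi.$$
By (5),
$$\sin^2\psi\le\frac{1+\sin4\gamma}2\le\frac58(1+\xi)=\frac54\eta^2\le v^2.\qquad∎$$

### D. Proof of Theorem IV.1

The support function of $Z$ is $|x|+\sqrt{x^2+y^2}$. Its polar is therefore $\{2|x|+y^2\le1\}$, which is a linear image of
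$$W=\{(x,y):|x|+y^2\le1\}.$$

**Lemma A.2.** *If a parallelogram $P$ satisfies $P\subseteq W\subseteq DP$, then $D\ge5/4$.*

*Proof.* Assume that $D<5/4$. Moving the vertices outwards, we may take them to be $\pm(1-s^2,s)$ and $\pm(1-t^2,t)$, with $-1\le s<t\le1$. After a reflection, $p:=s+t\ge0$. Put
$$q=t-s,\qquad k=1+st=1+\frac{p^2-q^2}4,\qquad\beta=2-\frac{p^2+q^2}2.$$
Then $p+q\le2$, and $k>0$ because $P$ is nondegenerate.

The form $x+py$ has absolute value $k$ at the vertices of $P$, and its maximum on $W$ is $k+q^2/4$. Hence $q^2<k$, that is,
$$5q^2<4+p^2. \tag{6}$$
The form $px-\beta y$ has absolute value $qk$ at the vertices. Evaluating it at the points $(0,-1)$ and $(3/4,-1/2)$ of $W$ gives
$$\beta<\tfrac54qk,\qquad\tfrac34p+\tfrac12\beta<\tfrac54qk. \tag{7}$$
For fixed $p$, the quantity $\beta$ decreases and $qk$ increases with $q\in[0,1]$. So (7) stays true when $q$ is increased within $[0,1]$.

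If $p\ge1$, increase $q$ to $2-p$. Then $\beta=qk=p(2-p)$, and the second inequality in (7) gives $p<1$, a contradiction.

If $p<1$, use (6) to increase $q$ until $q^2=(4+p^2)/5$. Then $k=q^2$, so $qk\le(4+p^2)/5$, while $\beta=(8-3p^2)/5$. The first inequality in (7) gives $p^2>12/17$. The second gives $(1-p)(4-11p)>0$, that is, $p<4/11$. These are incompatible. ∎

The next lemma shows that mixing the two arms does not help. Related reductions to planar bases, for double cones, are due to Grundbacher and Kobos [16].

**Lemma A.3.** *Let $V$ be the unit ball of a planar norm $\|\cdot\|$. Let $\mu\ge1$ be such that $\sum_{i=1}^4\|k_i\|\le\mu$ whenever all the sums $\sum_{i=1}^4\pm k_i$ lie in $V$. Then*
$$d\big(V\times V,[-1,1]^4\big)\ge\min\Big\{\frac4{1+\mu},\ d\big(V,[-1,1]^2\big)\Big\}.$$

*Proof.* Suppose that $P\subseteq V\times V\subseteq DP$ with $D<4/(1+\mu)\le2$, where
$$P=\Big\{\sum_{i=1}^4t_i(g_i,k_i):|t_i|\le1\Big\},\qquad g_i,k_i\in\mathbb R^2,$$
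is a parallelotope. Each $(g_i,k_i)$ lies on $\partial P$, so $\max\{\|g_i\|,\|k_i\|\}\ge1/D$.

Let $I=\{i:\|k_i\|\ge1/D\}$. We claim that
$$\Big\|\sum_{i\in I}t_ik_i\Big\|\ge\Big(\frac2D-1\Big)\max_{i\in I}|t_i|. \tag{8}$$
To see this, normalize so that the maximum is $|t_j|=1$. Reversing the signs of all terms except the $j$-th gives a vector of $V$. Its sum with the original vector is $2t_jk_j$, which has norm at least $2/D$. This proves (8).

The vectors $k_i$, $i\in I$, are therefore linearly independent, so $|I|\le2$. In the same way, at most two of the $g_i$ have norm at least $1/D$. Hence $|I|=2$, say $I=\{3,4\}$, and
$$\|k_1\|+\|k_2\|\le\mu-\frac2D\le\frac2D-1.$$

Given $(t_1,t_2)\in[-1,1]^2$, there is a unique $(t_3,t_4)$ with $\sum_it_ik_i=0$. It depends linearly on $(t_1,t_2)$, and it lies in $[-1,1]^2$ by (8) and the last display. So the section $P_0=\{g:(g,0)\in P\}$ is a linear image of the square. Since $P_0\subseteq V\subseteq DP_0$, we get $D\ge d(V,[-1,1]^2)$. ∎

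For $V=W$, we may take $\mu=2$. Indeed, the norm of $(x,y)$ is at most $|x|+|y|$. If all signed sums of vectors $(x_i,y_i)$ lie in $W$, then $\sum|x_i|\le1$ and $\sum|y_i|\le1$. Lemmas A.2 and A.3 now give
$$d(W\times W,[-1,1]^4)\ge5/4.$$

By (1), the dual unit ball of $\|\cdot\|_{\mathrm{Tra}}$ is a linear image of $W\times W$. The arms of $\sigma_2$ give the norm $(|u|+|u+v|)/2$, so the dual unit ball of $\|\cdot\|_{\sigma_2}$ is a parallelotope. Hence $\Lambda(\sigma_2,\mathrm{Tra})\ge5/4$, and Proposition III.2 gives the first assertion.

For $\ell(\alpha)=(1-\alpha)^\lambda$, splitting the integral at $\alpha=\delta\in(0,1)$ gives
$$(1-2\delta)|u|+\big(1-2(1-\delta)^{\lambda+1}\big)|v|\le N_\ell\big(u,(\lambda+1)v\big)\le|u|+|v|.$$
Letting $\lambda\to\infty$ and then $\delta\to0$ shows that $\Lambda((\ell,\ell),\sigma_2)\to1$. The triangle inequality and Lemma A.1 give the second assertion. ∎

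### E. Proof of Theorem IV.3

Let $\sigma_3$ be the shape whose arms equal $1$ on $[0,1/4]$, $1/2$ on $(1/4,3/4]$, and $0$ elsewhere. Each arm gives the norm $(|u+v|+|2u+v|+|u|)/4$. Its unit ball and its dual unit ball are linear images of the affine-regular hexagon $V$ with norm
$$\max\{|x|,|y|,|x+y|\}=\tfrac12\big(|x|+|y|+|x+y|\big).$$

If all signed sums of vectors $(x_i,y_i)$ lie in $V$, then each of $\sum|x_i|$, $\sum|y_i|$ and $\sum|x_i+y_i|$ is at most $1$. So Lemma A.3 applies with $\mu=3/2$. By (F1) and duality,
$$\Lambda(\sigma_2,\sigma_3)\ge\min\{8/5,3/2\}=3/2.$$
For every shape $\sigma'$, the triangle inequality gives $\Lambda(\sigma_2,\sigma')\Lambda(\sigma_3,\sigma')\ge3/2$. One of the two factors is therefore at least $\sqrt{3/2}$.

For the converse, let $\delta>0$ and choose a polygonal norm within distance $1+\delta$ of $M_0$. Its dual ball is a symmetric polygon, hence a sum of segments. The norm is thus a finite sum of absolute values of linear forms.

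Choose the first basis vector outside the kernels of these forms. The norm becomes $\sum_ic_i|u+t_iv|$, with $c_i>0$ and at least two distinct $t_i$. A further linear change of coordinates gives $\min t_i=0$, $\max t_i=1$ and $\sum c_i=1$. This is $N_\ell$ for the arm $\ell$ that takes the values $t_i$, in decreasing order, on intervals of lengths $c_i$.

Applying (F2) to each arm of $\sigma$ gives
$$\Lambda\big(\sigma,(\ell,\ell)\big)\le(1+\delta)\sqrt{3/2}$$
for every shape $\sigma$. ∎
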